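# Inconsistency of Maximum Likelihood Estimation of a Singular Distribution Using Deep Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood is widely believed to fail when a deep generative model is fitted to a singular distribution. The known arguments show only that the likelihood can diverge along a badly chosen sequence of models. We prove that the maximizer itself is inconsistent. For dense or sparse ReLU generators of any fixed depth, with sufficiently large weights allowed, every approximate maximizer places a constant fraction of its mass on flat discs of constant radius. This holds for a class of singular distributions that includes all bounded densities on a five-dimensional sphere in $\mathbb R^7$, with the latent dimension correctly specified. The estimator therefore does not even concentrate near the data manifold, contrary to the usual account of manifold overfitting. For a one-dimensional latent variable, we also prove inconsistency for networks of unbounded depth and for networks with weights bounded by one. Finally, we show that a suitable lower bound on the model variance restores consistency without perturbing the data.

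## 1. Introduction

Let $X_1,\dots,X_n$ be independent copies of $X=Y+\epsilon$. Here $Y$ follows a singular distribution $Q_*$ on $\mathbb R^D$, and $\epsilon\sim\mathcal N(0,\sigma_*^2I_D)$ is independent noise that is small or absent. A deep generative model describes $X$ as $f(Z)$ plus Gaussian noise of variance $\sigma^2$, where $Z$ is a $d$-dimensional latent variable and $f$ is a neural network. Maximizing the likelihood over $(f,\sigma)$ gives a sieve maximum likelihood estimator (MLE), and the law $\hat Q$ of $\hat f(Z)$ estimates $Q_*$.

Chae, Kim, Kim and Lin (2023) proved that $\hat Q$ converges at a polynomial rate if enough artificial noise is first added to the data. Their motivation was that the ordinary MLE can be inconsistent. The evidence consisted of simulations and of an upper bound that becomes vacuous as $\sigma_*\to0$, and they left lower bounds for the estimator as an open problem. A parallel literature on *manifold overfitting* holds that maximum likelihood finds the manifold but may miss the distribution on it. To our knowledge, neither statement has been proved for the maximizer over a growing class of networks.

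We prove that the MLE is inconsistent, and that it can miss the manifold as well. Suppose that $Q_*$ has a bounded density on a round $d$-dimensional sphere in $\mathbb R^D$, where

$$(d-2)(D-d)>d. \tag{1.1}$$

For $d\ge5$ this only requires $D\ge d+2$. Fix any depth, and let the network grow in any way that keeps the number of nonzero weights $o(n/\log^2n)$. Allow the weights to be as large as the width and $\sigma$ to be as small as $n^{-\gamma}$, for a large constant $\gamma$. Then, with probability at least $1-2e^{-n}$, a constant fraction of the mass of $\hat Q$ lies at a constant distance from the sphere (Theorem 4 and Corollary 6).

The reason is a competition between two uses of a network with $N$ linear pieces. If the pieces follow the sphere, they leave an error of order $N^{-2/d}$, and the average log-likelihood is about $2(D-d)d^{-1}\log N$. Alternatively, the pieces can be stacked as $N$ large sheets that fill a $(d+1)$-dimensional cube containing the sphere. Almost all of the mass is then misplaced, but every data point is within $1/N$ of a sheet. The average log-likelihood is about $(D-d-1)\log N$, and (1.1) says that this is the larger value.

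A comparison of two networks does not identify the maximizer. Our main tool is a fractional moment inequality that bounds the likelihood of *every* piecewise affine generator by the number and the size of its pieces. We combine it with a count of linear pieces that is sharp up to a constant for every architecture of fixed depth, including sparse ones. Together they determine the maximal average log-likelihood up to an additive constant, and show that only generators with large flat pieces attain it.

Section 2 specifies the model, and Section 3 contains the results. Section 4 gives examples of distributions to which they apply. Section 5 discusses what remains open. All proofs are in the appendix.

### 1.1 Related Work

Upper bounds for a sieve MLE under sufficient noise were obtained by Chae et al. (2023). Martinez, Tang and Lin (2026) extended them to stratified spaces, and describe the noise as necessary for a likelihood approach. For distributions with a smooth Lebesgue density, Kwon and Chae (2024) showed that a shallow generator with a one-dimensional latent variable is nearly minimax optimal. Adversarial estimators need no added noise (Lee, Kwon and Chae, 2022; Stéphanovitch, Aamari and Levrard, 2024).

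The closest negative results are those of Dai and Wipf (2019) and Loaiza-Ganem et al. (2022); see Loaiza-Ganem et al. (2024) for a survey. They show that the objective can diverge along models that converge to a wrong distribution on the correct manifold. Koehler et al. (2022) show that the variational objective can also diverge along generators whose support is larger than the manifold. The objective diverges along well-behaved sequences too, so these results do not determine which model is selected from a given class. Likelihoods that are unbounded because of spikes at individual observations (Kiefer and Wolfowitz, 1956; Mattei and Frellsen, 2018) are a different phenomenon. Our mechanism is already present in the population likelihood.

Several ingredients are known. Sawtooth networks and counts of linear regions come from Montúfar et al. (2014), Telgarsky (2016) and Raghu et al. (2017). Hanin and Rolnick (2019) count regions through their vertices. Bailey and Telgarsky (2018) used sawtooth functions to build space-filling generators and used region counts to study their optimality; Lemma 2 is a variant of their construction. The passage from moments to likelihood bounds is standard (Wong and Shen, 1995).

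### 1.2 Notations and Definitions

We write $|\cdot|$ for the Euclidean norm, $\mathcal B_t(x)$ for the closed ball, and $W_1$ for the Wasserstein distance of order one. The minimum and maximum of $a,b$ are $a\wedge b$ and $a\vee b$. The density of $\mathcal N(0,\sigma^2I_D)$ is $\phi_\sigma$, and the support of $Q_*$ is $\mathcal M_*$. A *flat disc* is a ball of positive radius in a $d$-dimensional affine subspace of $\mathbb R^D$. For measures, $P\ge cQ$ means that $P(S)\ge cQ(S)$ for all Borel sets $S$.

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $D$ and on the quantities $J,A,K,L$ introduced below. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2. Deep Generative Models

The latent distribution $P_Z$ is either uniform on $\mathcal Z=(0,1)^d$ or standard normal on $\mathcal Z=\mathbb R^d$. For $f:\mathcal Z\to\mathbb R^D$, let $Q_f$ be the law of $f(Z)$ and let

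$$p_{f,\sigma}(x)=\int\phi_\sigma(x-f(z))\,dP_Z(z).$$

Let $\rho(x)=x\vee0$, and let $\rho_v(x)=\rho(x-v)$ coordinatewise. The class $\mathcal F=\mathcal F(L,\mathbf p,s,B,K)$ consists of the networks

$$f(z)=W_L\rho_{v_L}W_{L-1}\cdots W_1\rho_{v_1}W_0z$$

with hidden widths $p_1,\dots,p_L$ that satisfy three constraints:

- All weights and biases are at most $B\in[1,\infty]$ in absolute value.
- At most $s$ entries of $W_1,\dots,W_L,v_1,\dots,v_L$ are nonzero.
- $f(\mathcal Z)\subset[-K,K]^D$.

The class of Chae et al. (2023) is the case $B=1$. The network is *fully connected* if $s$ is the total number of entries.

Define the *effective widths* and their product by

$$m_0=1,\qquad m_i=p_i\wedge\frac{s}{m_{i-1}},\qquad \Pi=m_1\cdots m_L. \tag{2.1}$$

Then $1\le m_i\le s$, and $m_i=p_i$ for a fully connected network. The following lemma is classical in the fully connected case. We need it for sparse networks without any logarithmic loss.

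**Lemma 1.** *For every $f\in\mathcal F$, the set $\mathcal Z$ can be partitioned into at most $C\Pi^d$ convex sets on each of which $f$ is affine, where $C=C(d,L)$.*

## 3. Inconsistency of a Sieve MLE

We first state the assumption on $Q_*$ and define the estimator. We then describe the maximizer at fixed depth and deduce its inconsistency. The last two subsections treat other architectures and the role of the lower bound on $\sigma$.

### 3.1 Assumption on the True Distribution

**Assumption A.** There are integers $k$ and $r$ with $d<k<D$, $1\le r\le k$ and

$$(r-k+d)(D-d)>(k-d)d, \tag{3.1}$$

such that $Q_*$ is a mixture of distributions $Q_1,\dots,Q_J$ with the following properties. Each $Q_j$ is supported in $E_j\cap[-1,1]^D$, where $E_j$ is a $k$-dimensional affine subspace. Every orthogonal projection of $Q_j$ onto an $r$-dimensional affine subspace of $E_j$ has a density bounded by $A$.

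The distribution $Q_j$ may be singular within $E_j$. For a $d$-dimensional sphere we have $k=d+1$ and $r=d-1$, so (3.1) becomes (1.1). Further examples are in Section 4.

### 3.2 A Sieve MLE

Let $\ell_n(f,\sigma)=n^{-1}\sum_i\log p_{f,\sigma}(X_i)$. Given $\sigma_{\min}\in(0,1]$ and a tolerance $\eta_n\le1$, a *sieve MLE* is any $(\hat f,\hat\sigma)\in\mathcal F\times[\sigma_{\min},1]$ with

$$\ell_n(\hat f,\hat\sigma)\ge\sup_{f\in\mathcal F,\ \sigma\in[\sigma_{\min},1]}\ell_n(f,\sigma)-\eta_n .$$

We put $\hat Q=Q_{\hat f}$ and measure the size of the model by

$$\mathcal E=sL\log(s+1)\log(2/\sigma_{\min}).$$

The condition $\mathcal E\le n$ will exclude networks large enough to memorize the sample. If the data have been perturbed, $\sigma_*$ denotes the total noise level.

### 3.3 Structure of a Sieve MLE

Define the *resolution* of the architecture as

$$\tau=\Pi^{-d/(k-d)} .$$

The network can fill bounded parts of $E_1,\dots,E_J$ at this scale.

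**Lemma 2.** *Suppose that Assumption A holds. There is $C_0=C_0(D,J)$ such that, if*

$$K\ge C_0,\qquad \min_i p_i\ge C_0,\qquad B\ge\max_i p_i \tag{3.2}$$

*and $\tau\le c$, then $\mathcal F$ contains a $C\Pi$-Lipschitz function $g$ with $\operatorname{dist}(y,g((0,1)^d))\le C\tau$ for all $y\in\mathcal M_*$. Consequently,*

$$Q_g(\mathcal B_{C\tau}(y))\ge c\tau^k\quad\text{for all }y\in\mathcal M_* . \tag{3.3}$$

If $\sigma_*\le\tau$, the pair $(g,\tau)$ thus has average log-likelihood at least $(D-k)\log(1/\tau)-C$. The next lemma shows that a generator whose mass lies on thin pieces cannot match this value. The exponent $\theta$ is chosen so that the powers of $\sigma$ cancel.

**Lemma 3.** *Suppose that Assumption A holds, and let $\theta=(k-d)/(D-d)$. Let $f:\mathcal Z\to[-K,K]^D$ be affine on each of the convex sets $R_1,\dots,R_N$ partitioning $\mathcal Z$. Put $w_i=P_Z(R_i)$. For $w_i>0$, let $\lambda_i^2$ be the $d$th largest eigenvalue of the covariance matrix of $f(Z)$ given $Z\in R_i$. Then, for all $\sigma\in(0,2]$,*

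$$\Big(\int p_{f,\sigma}^\theta\,dQ_*\Big)^{1/\theta}\le C\,N^{(D-k)/(k-d)}\Big(\sum_iw_i\lambda_i+\sigma\Big)^{a},$$

*where $a=a(d,D,k,r)\in(0,1]$ and $C=C(D,A,K)$.*

By Lemma 1, $N^{(D-k)/(k-d)}\le C\tau^{-(D-k)}$ on $\mathcal F$. The upper and lower bounds therefore have the same order, which leads to the main result.

**Theorem 4.** *Suppose that Assumption A and (3.2) hold. There is $c=c(D,J,A,K,L)>0$ with the following property. If*

$$\sigma_*\vee\sigma_{\min}\le\tau\le c\qquad\text{and}\qquad\mathcal E\le n, \tag{3.4}$$

*then, with probability at least $1-2e^{-n}$, every sieve MLE satisfies $\hat Q\ge c\,U$, where $U$ is a finite mixture of uniform distributions on flat discs of radius $c$.*

The constant $c$ does not depend on the sample size, the widths or the sparsity. For an asymptotic reading, fix $L$, let $\sigma_*=0$, and take $\sigma_{\min}=n^{-\gamma}$ with $\gamma\ge dL$. Since $p_1\wedge s\le\Pi\le s^L$, condition (3.4) holds for all large $n$ whenever $p_1\wedge s\to\infty$ and $s=o(n/\log^2n)$.

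**Remark 5.** The tolerance $\eta_n$ need not tend to zero. Theorem 4 therefore covers any penalized MLE whose penalty per observation lies in $[0,1]$.

It also covers a variational autoencoder with a standard normal prior and an unrestricted Gaussian encoder. Take $g$ from Lemma 2, $\sigma=\tau$, and variational distributions $\mathcal N(z_i,(\tau/\Pi)^2I_d)$, where $z_i\in(0,1)^d$ and $|g(z_i)-Y_i|\le C\tau$. The reconstruction term is at least $D\log(1/\tau)-C-|\epsilon_i|^2/\tau^2$, and the Kullback–Leibler term is at most $k\log(1/\tau)+C$. The log-likelihood dominates the evidence lower bound, so a maximizer of that bound satisfies (A.3) below. This is the only property of the estimator used in the proof.

### 3.4 Wasserstein Lower Bounds

**Corollary 6.** *In the setting of Theorem 4, suppose that $\mathcal M_*$ contains no flat disc. Then, with probability at least $1-2e^{-n}$, every sieve MLE satisfies*

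$$W_1(\hat Q,Q_*)\ \ge\ \int\operatorname{dist}(y,\mathcal M_*)\,d\hat Q(y)\ \ge\ c',$$

*where $c'>0$ depends only on $\mathcal M_*$ and $(D,J,A,K,L)$.*

The proof of Theorem 4 also shows that $\hat\sigma\le C\tau^{(D-k)/D}$. The fitted model thus reports vanishing noise while it keeps generating samples far from the data.

When the support is flat, the estimator can still fail to recover the distribution on it.

**Corollary 7.** *Let $d<k<D$, and fix $L$ and $K\ge C_0$. There are a distribution $Q_*$ with a positive $C^\infty$ density on $[0,1]^k\times\{0\}^{D-k}$ and constants $c,c'>0$ such that, under (3.2) and (3.4), every sieve MLE satisfies $W_1(\hat Q,Q_*)\ge c'$ with probability at least $1-2e^{-n}$.*

### 3.5 Unbounded Depth and Bounded Weights

Theorem 4 fixes the depth and allows large weights. For a one-dimensional latent variable, either restriction can be removed.

**Theorem 8.** *Let $d=1$, $D\ge3$ and $K\ge1$, and let $P_Z$ be uniform. Consider either of the following families of architectures.*

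*(a) The network is fully connected and has arbitrary depth, with $\sum_i1/p_i\le1$ and $B\ge2\max_ip_i$. Put $\tau=\Pi^{-1}$.*

*(b) The depth $L$ is fixed, $B=1$, $\min_ip_i\ge3$, and $s$ is arbitrary. Put $\tau=\Pi^{-1/2}$.*

*There are a distribution $Q_*$ with a positive $C^\infty$ density on $[0,1]^2\times\{0\}^{D-2}$ and constants $c,c'>0$ such that, under (3.4), every sieve MLE satisfies $W_1(\hat Q,Q_*)\ge c'$ with probability at least $1-2e^{-n}$. The triple $(Q_*,c,c')$ depends only on $(D,K)$ in case (a), and only on $(D,K,L)$ in case (b).*

Part (b) concerns the network class of Chae et al. (2023) without modification. The target also has a Hölder continuous generator and a support of positive reach, as they require (Section 4.4).

### 3.6 Effect of the Lower Bound on the Variance

The preceding failures occur because the model can keep increasing the likelihood by decreasing $\sigma$. Data perturbation prevents this. A constraint on $\sigma$ prevents it too, even though the model is then misspecified.

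**Theorem 9.** *Suppose that $Q_*=Q_{f_*}$ and that $\mathcal M_*$ is a compact subset of an embedded $C^1$ submanifold of dimension $d_*<D$. Assume that $Q_*$ has a bounded density with respect to $d_*$-dimensional Hausdorff measure, and that*

$$\inf_{y\in\mathcal M_*,\ 0<t\le1}t^{-d_*}Q_*(\mathcal B_t(y))>0 .$$

*Fix $K$, let the architecture depend on $n$ arbitrarily, and put $\delta_{\rm app}=\inf_{f\in\mathcal F}\sup_z|f(z)-f_*(z)|$. If*

$$\sigma_{\min}\to0,\qquad \delta_{\rm app}+\sigma_*=o(\sigma_{\min}),\qquad \mathcal E=o(n),\qquad\eta_n\to0,$$

*then $W_1(\hat Q,Q_*)\to0$ in probability.*

In particular, added noise is not necessary for consistency. With the same noiseless data and the same growing networks, a small $\sigma_{\min}$ gives an inconsistent estimator and a larger one gives a consistent estimator.

## 4. Class of True Distributions

The supports in Sections 4.1–4.3 contain no line segment, so Corollary 6 applies to all of them.

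### 4.1 Distributions on a Sphere

By Archimedes' theorem, the projection of the uniform distribution on the unit sphere of $\mathbb R^k$ onto a $(k-2)$-dimensional subspace is uniform on a ball. Hence every bounded density on this sphere satisfies Assumption A with $r=k-2$, provided that $(d-2)(D-d)>(k-d)d$. For $3\le d<k$, this holds whenever $D$ is large enough. The latent dimension is correctly specified when $k=d+1$.

For instance, let $Z$ be uniform and

$$f_*(z)=\Big(\frac{z}{2\sqrt d},\ \sqrt{1-\frac{|z|^2}{4d}},\ 0,\dots,0\Big).$$

This is an analytic embedding whose closed image has positive reach. It belongs to every Hölder class, and Theorem 9 applies to it. Under (1.1), so does Corollary 6.

### 4.2 Distributions That Span the Ambient Space

Let $Y=(S,V)\in\mathbb R^{d+2}$, where $S$ is uniform on the $d$-dimensional unit sphere and $V$ is an independent Bernoulli$(1/2)$ variable.Assumption A holds with $J=2$ for every $d\ge5$. The covariance matrix of $Y$ is nonsingular, so the failure is not removed by first restricting the data to their affine hull. One binary feature is enough to cause it.

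### 4.3 Latent Dimension Larger Than the Intrinsic Dimension

Let $Q_*$ be uniform on $S^3\times S^3\subset\mathbb R^8$. Any plane in $\mathbb R^4\times\mathbb R^4$ is contained in a product of two planes, and the projection of $Q_*$ onto that product is uniform on a product of discs. Thus we may take $k=8$ and $r=2$. Assumption A holds for $d=7$ and $D\ge15$, although the manifold has dimension six.

### 4.4 Smooth Densities on a Square

Let $q_*$ be the density in Theorem 8. Let $\Gamma:[0,1]\to[0,1]^2$ be the Hilbert curve, which is measure preserving and $1/2$-Hölder, and let $F$ be the distribution function of the density $q_*\circ\Gamma$. Since $q_*$ is bounded below, $F^{-1}$ is Lipschitz. Hence $Q_*$ is generated by the $1/2$-Hölder map $(\Gamma\circ F^{-1},0,\dots,0)$. Its support is convex and has empty interior in $\mathbb R^D$.

## 5. Discussion

On singular data, the likelihood rewards a constant-factor gain in resolution on the same scale as it penalizes a constant fraction of misplaced mass. Our theorems show that the maximizer over trained ReLU networks makes this exchange. The bounds of Lemmas 2 and 3 hold at the population level, so the failure is not caused by fitting the particular sample.

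The results have three limitations. First, the constants in Theorem 4 deteriorate with the depth. Theorem 8 allows unbounded depth or unit weights, but not both, and only for $d=1$. In particular, we do not settle the combination of logarithmic depth, polynomial width, unit weights and polynomial $\sigma_{\min}$ used in the rate theorem of Chae et al. (2023). Second, Assumption A confines the data to finitely many proper affine subspaces, and we have no result for manifolds in general position. Third, our lower bounds concern noise levels below $\tau$. They do not determine the rate of the optimally perturbed estimator.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Delete all neurons without a nonzero outgoing weight. At most $s$ hidden neurons remain.

Partition the layers into blocks, working downward from $i=L$. If $i=1$ or $m_i=p_i$, form the block $\{i\}$; this layer has at most $m_i$ neurons. Otherwise form the block $\{i-1,i\}$, for which $m_{i-1}m_i=s$.

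Consider a convex set on which the input to a block is affine in $z$. The activation patterns of the block divide this set into convex sets on which its output is affine. A one-layer block has at most $(m_i+1)^d$ patterns. It remains to show that a two-layer block has at most $Cs^d$ patterns.

The preactivations of such a block are affine functions $a_1,\dots,a_m$ on $\mathbb R^d$, with $m\le s$, together with functions

$$g_j=b_j+\sum_{i\in S_j}c_{ji}\rho(a_i),\qquad \sum_j|S_j|\le s .$$

We discard the $g_j$ with $S_j=\emptyset$, which are constant. A pattern records which of these functions are positive.

*Reduction to general position.* Choose a witness point for each pattern. Lower the intercepts of the $a_i$ very slightly, and then lower the $b_j$ by a larger but still small amount. Every witness keeps its pattern, and no function vanishes at a witness. Adjoin the $2d$ affine functions defining a cube that has all witnesses in its interior, and call the resulting family $\mathcal H$. These properties persist under small changes of all intercepts.

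For $\omega\in\{0,1\}^m$ and $h\in\mathcal H$, let $h^\omega$ be the affine function obtained by replacing each $\rho(a_i)$ by $\omega_ia_i$. The gradients of the $h^\omega$ do not depend on the original intercepts. Their intercepts are an invertible linear function of the original ones. We may therefore choose the intercepts so that, for every $\omega$, any subfamily of the $h^\omega$ with a common zero has linearly independent gradients. In particular, at most $d$ members of $\mathcal H$ vanish at any point.

*Counting common zeros.* Give each $g_j$ the weight $\kappa(g_j)=|S_j|$, and every other member the weight $1$. For distinct $h_1,\dots,h_d\in\mathcal H$, let $V(h_1,\dots,h_d)$ be the number of their common zeros in the cube. If $t$ of them are of the form $g_j$, we claim that

$$V(h_1,\dots,h_d)\le(3d2^d)^t\prod_i\kappa(h_i). \tag{A.1}$$

For $t=0$ this follows from general position. For $t>0$, let $h_d$ have the largest weight among the members of the form $g_j$. Let $\mathcal S$ consist of the cube functions and of all $a_i$ entering those members. Then $|\mathcal S|\le3d\kappa(h_d)$.

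Consider a closed cell of the arrangement $\mathcal S$ in the cube that contains a common zero. On this cell $h_1,\dots,h_d$ are affine with independent gradients. The common zero in the cell is therefore unique, and $\{h_1=\dots=h_{d-1}=0\}$ meets the cell in a segment of a line, possibly a single point. At an endpoint, some $a\in\mathcal S$ that is nonconstant on the line vanishes. This $a$ differs from $h_1,\dots,h_{d-1}$. Each point belongs to at most $2^d$ cells, so

$$V(h_1,\dots,h_d)\le2^d\sum_{a\in\mathcal S\setminus\{h_1,\dots,h_{d-1}\}}V(h_1,\dots,h_{d-1},a).$$

Induction on $t$ proves (A.1).

Each original pattern now determines a full-dimensional polytope in the cube. A vertex of this polytope is a common zero of $d$ members of $\mathcal H$, and it is shared by at most $2^d$ patterns. By (A.1), the number of patterns is at most $C(\sum_h\kappa(h))^d\le C(2s+2d)^d$. ∎

### A.2 Proof of Lemma 2

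For a positive integer $t$, define $\Lambda_t(x)=\operatorname{dist}(tx,2\mathbb Z)$. Then $\Lambda_t\circ\Lambda_{t'}=\Lambda_{tt'}$, and on $[0,1]$,

$$\Lambda_t(x)=t\rho(x)+2t\sum_{j=1}^{t-1}(-1)^j\rho(x-j/t). \tag{A.2}$$

Put $\nu=k-d$. For a small constant $\varepsilon>0$, let

$$t_i=1\vee\lfloor(\varepsilon m_i)^{1/\nu}\rfloor,\qquad H=t_1\cdots t_L .$$

Then $H^\nu\asymp\Pi$ and $H^{-d}\asymp\tau$. Since $\tau\le c$, we may assume that $H\ge2$ and that $s\ge\Pi^{1/L}$ is large.

*Filling one cube.* Define $h:[0,1]^d\to\mathbb R^k$ by

$$h(z)=\big(\Lambda_{H^\nu}(z_1),\dots,\Lambda_{H^\nu}(z_d),\psi_0(z),\dots,\psi_{\nu-1}(z)\big),$$

$$\psi_l(z)=\sum_{i=1}^d(2/H)^{i-1}\big(\Lambda_{H^l}(z_i)-\tfrac12\big).$$

For any $u\in[0,1]$ and $y_0,\dots,y_{\nu-1}\in[-\frac12,\frac12]$, there is $x\in[0,1]$ with

$$\Lambda_{H^\nu}(x)=u,\qquad |\Lambda_{H^l}(x)-\tfrac12-y_l|\le1/H\quad(0\le l<\nu).$$

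Indeed, $\Lambda_H$ maps each interval $[j/H,(j+1)/H]$ onto $[0,1]$. Starting from $x_\nu=u$, choose $x_l$ within $1/H$ of $y_l+\frac12$ with $\Lambda_H(x_l)=x_{l+1}$, and take $x=x_0$.

Now let $(u,y^{(1)})\in[0,1]^d\times[-\frac12,\frac12]^\nu$. For $i=1,\dots,d$, choose $z_i$ in this way for $(u_i,y^{(i)})$, and set

$$y_l^{(i+1)}=\tfrac H2\big(y_l^{(i)}-\Lambda_{H^l}(z_i)+\tfrac12\big)\in[-\tfrac12,\tfrac12].$$

Then $y_l^{(1)}-\psi_l(z)=(2/H)^dy_l^{(d+1)}$. Thus $h(z)$ is within $C\tau$ of $(u,y^{(1)})$.

*Combining the components.* Choose affine maps $T_j:\mathbb R^k\to E_j$, with coefficients bounded in terms of $D$, such that $T_j([0,1]^d\times[-\frac12,\frac12]^\nu)$ contains the support of $Q_j$. Let $I_j=[\frac{2j-1}{2J+1},\frac{2j}{2J+1}]$.

Let $\xi_j$ and $\chi_j$ be continuous piecewise linear functions on $\mathbb R$ with knots at the multiples of $1/(2J+1)$. The function $\xi_j$ equals one at the right endpoint of $I_j$, and $\chi_j$ equals one at both endpoints. They vanish at all other knots. Define

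$$g(z)=\sum_{j=1}^J\Big[T_j\big(h(\xi_j(z_1),\dots,\xi_j(z_d))\big)-T_j(h(0))+\chi_j(z_1)T_j(h(0))\Big].$$

Then $g(I_j^d)=T_j(h([0,1]^d))$. Moreover, $g$ is $C\Pi$-Lipschitz and is bounded by a constant depending only on $(D,J)$.

*Membership in $\mathcal F$.* The function $g$ is a linear combination, with bounded coefficients, of the functions $\Lambda_{H^l}(\xi_j(z_i))$ and $\chi_j(z_1)$. Compute these in parallel. The first layer computes $\Lambda_{t_1^l}\circ\xi_j$ or $\chi_j$. Each later layer $i$ applies $\Lambda_{t_i^l}$ or $\Lambda_1$, using (A.2).

With $C_1=C_1(D,J)$, layer $i$ uses at most $C_1t_i^\nu$ neurons, and all parameters are bounded by $C_1\max_it_i^\nu$. We have $t_i^\nu\le1+\varepsilon m_i$ and $m_im_{i+1}\le s$. With $t_0=t_{L+1}=1$, the number of nonzero parameters is therefore at most

$$C_1^2\sum_{i=0}^Lt_i^\nu t_{i+1}^\nu+C_1\sum_{i=1}^Lt_i^\nu\le C(1+\varepsilon s).$$

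By (3.2), $g\in\mathcal F$ once $\varepsilon$ is small and $s$ is large.

Finally, let $z\in(0,1)^d$ satisfy $|g(z)-y|\le C\tau$. The ball of radius $\tau/\Pi$ about $z$ is mapped into $\mathcal B_{C\tau}(y)$. Its probability is at least $c(\tau/\Pi)^d=c\tau^k$, which proves (3.3). ∎

### A.3 Proof of Lemma 3

We use two published facts about a log-concave density $u$ on $\mathbb R^m$ with mean zero and identity covariance. The constants depend only on $m$.

- **(L1)** $u(x)\le Ce^{-c|x|}$ for all $x$ (Kim and Samworth, 2016).
- **(L2)** $u(x)\ge c$ for $|x|\le1/9$ (Lovász and Vempala, 2007).

It suffices to treat one component $Q_j$. Identify $E_j$ with $\mathbb R^k$, and let $\pi$ be the orthogonal projection onto it. Let $u_i$ be the density of $\pi f(Z)+\mathcal N(0,\sigma^2I_k)$ given $Z\in R_i$. Projection does not increase distances, so

$$p_{f,\sigma}(x)\le\sigma^{-(D-k)}\sum_iw_iu_i(x),\qquad x\in E_j .$$

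Each $u_i$ is log-concave, because log-concavity is preserved by restriction to convex sets, by affine maps and by convolution. Fix $i$, and let $b_1^2\ge\dots\ge b_k^2$ be the eigenvalues of the covariance matrix of $u_i$. Since $f$ has rank at most $d$ on $R_i$,

$$b_{d+1}=\dots=b_k=\sigma,\qquad b_d\le\lambda_i+\sigma,\qquad b_1\le C .$$

Put $v=b_1\cdots b_d$, so that $v\le C(\lambda_i+\sigma)$. In centered principal coordinates, (L1) gives

$$\sigma^{-(D-k)}u_i(x)\le C\sigma^{-(D-d)}v^{-1}\exp\Big(-c\sum_{l=k-r+1}^k|x_l|/b_l\Big).$$

Under $Q_j$, the last $r$ coordinates have a joint density bounded by $A$. Hence

$$\int\big(\sigma^{-(D-k)}u_i\big)^\theta dQ_j\le C\sigma^{-\theta(D-d)}v^{-\theta}\,\sigma^{k-d}\,b_{k-r+1}\cdots b_d .$$

The powers of $\sigma$ cancel. The last product consists of the $r-k+d$ smallest of $b_1,\dots,b_d$, so it is at most $v^{(r-k+d)/d}$. The integral is therefore at most $C(\lambda_i+\sigma)^\alpha$, where

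$$\alpha=\frac{r-k+d}{d}-\theta .$$

Condition (3.1) says exactly that $\alpha>0$. Subadditivity of $x\mapsto x^\theta$ and Hölder's inequality now yield

$$\int p_{f,\sigma}^\theta\,dQ_j\le C\sum_iw_i^\theta(\lambda_i+\sigma)^\alpha\le CN^{1-\theta}\Big(\sum_iw_i(\lambda_i+\sigma)^{\alpha/\theta}\Big)^\theta .$$

Note that $(1-\theta)/\theta=(D-k)/(k-d)$. Since $\lambda_i+\sigma\le C$, Jensen's inequality gives the lemma with $a=1\wedge(\alpha/\theta)$. ∎

### A.4 Proof of Theorem 4

We begin with two auxiliary lemmas whose constants do not depend on the architecture.

**Lemma 10.** *Every subset of $\mathcal F\times[\sigma_{\min},1]$ contains at most $e^{C\mathcal E}$ elements whose densities form a $1$-net, in the supremum norm, of the densities of that subset. Here $C=C(D,K)$.*

*Proof.* After unused neurons are deleted, there are at most $(s+1)^L(s+D+1)^{2s}$ network graphs, each with at most $(d+2)s$ parameters.

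A scalar ReLU network with $W$ parameters and $L$ hidden layers has pseudo-dimension $O(WL\log W)$ (Bartlett et al., 2019). A class of $[0,1]$-valued functions of pseudo-dimension $V$ has $L^1(P)$ covering number at most $e(V+1)(2e/\delta)^V$ at radius $\delta\le1$, for every probability measure $P$ (Haussler, 1995). Hence the $\delta$-entropy of $\mathcal F$ in $L^1(P_Z)$ is at most $CsL\log(s+1)\log(2/\delta)$.

Differentiating the Gaussian density gives

$$\|p_{f,\sigma}-p_{f',\sigma'}\|_\infty\le C\sigma_{\min}^{-D-1}\big(\|f-f'\|_{L^1(P_Z)}+|\sigma-\sigma'|\big).$$

This yields a $1/2$-cover of the whole model of the required size. Choose one element of the subset from each ball that meets it. ∎

**Lemma 11.** *Let $\tau,\theta,a\in(0,1]$, $k<D$ and $\Phi:\mathcal F\to[0,\infty)$. Suppose that $\sigma_*\vee\sigma_{\min}\le\tau$ and $\mathcal E\le n$, and that the following hold for some $C_1$.*

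*(i) For all $f\in\mathcal F$ and $\sigma\in(0,2]$, $\ (\int p_{f,\sigma}^\theta dQ_*)^{1/\theta}\le C_1\tau^{-(D-k)}(\Phi(f)+\sigma)^a$.*

*(ii) Some $g\in\mathcal F$ satisfies $Q_g(\mathcal B_{C_1\tau}(y))\ge\tau^k/C_1$ for all $y\in\mathcal M_*$.*

*Then there is $c=c(C_1,\theta,a,D,K)>0$ such that, if $\tau\le c$, every sieve MLE satisfies $\Phi(\hat f)\ge c$ with probability at least $1-2e^{-n}$.*

*Proof.* By (ii),

$$\log p_{g,\tau}(X_i)\ge(D-k)\log(1/\tau)-C-|\epsilon_i|^2/\tau^2 .$$

A Chernoff bound gives $\sum_i|\epsilon_i|^2\le(2D+4)n\sigma_*^2$ with probability at least $1-e^{-n}$. On this event,

$$\ell_n(\hat f,\hat\sigma)\ge(D-k)\log(1/\tau)-C . \tag{A.3}$$

Since $p_{f,\sigma}\le\sigma^{-D}$, it follows that $\hat\sigma\le C\tau^{(D-k)/D}$.

For $\delta\in[\tau,1]$, let $\mathcal T=\{(f,\sigma):\Phi(f)\le\delta,\ \sigma_{\min}\le\sigma\le\delta\}$. Jensen's inequality in the noise variable gives

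$$\mathbb E\,p_{f,\sigma}(X)^\theta\le\int p_{f,\sigma'}^\theta\,dQ_*,\qquad\sigma'=(\sigma^2+\sigma_*^2)^{1/2}.$$

By (i), each density $p$ from $\mathcal T$ therefore satisfies

$$\mathbb E(p(X)+1)^\theta\le1+M^\theta,\qquad M=C_1\tau^{-(D-k)}(3\delta)^a .$$

Apply Markov's inequality to $\prod_i(p(X_i)+1)^\theta$, and take a union bound over the net of Lemma 10. Since $\mathcal E\le n$, with probability at least $1-e^{-n}$,

$$\sup_{\mathcal T}\ell_n\le\theta^{-1}\{\log(1+M^\theta)+C\}\le\log(1\vee M)+C .$$

The constants here and in (A.3) do not depend on $\delta$. Choose first $\delta$ and then $\tau$ small enough. The last bound is then smaller than the right side of (A.3), and also $\hat\sigma\le\delta$. Hence $\Phi(\hat f)>\delta$. ∎

We now prove the theorem. For each $f\in\mathcal F$, fix a partition from Lemma 1 and set $\Phi(f)=\sum_iw_i\lambda_i$. Lemmas 1 and 3 give condition (i), and Lemma 2 gives condition (ii). Thus $\Phi(\hat f)\ge c$ with the stated probability.

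Since $\lambda_i\le C$, the pieces with $\lambda_i\ge c/2$ have total mass at least $c/(2C)$. On each such piece, the conditional law of $\hat f(Z)$ is log-concave on a $d$-dimensional affine subspace, and its covariance eigenvalues there are bounded above and below. By (L2), this law dominates a constant multiple of the uniform distribution on a disc of constant radius. Summing over these pieces completes the proof. ∎

### A.5 Proofs of Corollaries 6 and 7

The flat discs of radius $c$ contained in $[-K,K]^D$ form a compact family, parametrized by center and direction. The average of $\operatorname{dist}(\cdot,\mathcal M_*)$ over a disc is continuous on this family. It is positive if $\mathcal M_*$ contains no such disc, and so it has a positive minimum. The function $\operatorname{dist}(\cdot,\mathcal M_*)$ is $1$-Lipschitz and has $Q_*$-integral zero. Corollary 6 now follows from Theorem 4.

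For Corollary 7, let $\varphi$ be a smooth $1$-periodic function with mean one and $0\le\varphi\le3$, supported in $\mathbb Z+[0,\frac12]$. For $1/b\in\mathbb N$ and $\varepsilon\in(0,1)$, define

$$q_*(x)=\varepsilon+(1-\varepsilon)\prod_{i=1}^k\varphi(x_i/b),\qquad x\in[0,1]^k . \tag{A.4}$$

Assumption A holds with $r=k$, $J=1$ and $A=3^k$. The constant $c$ in Theorem 4 is therefore independent of $b$ and $\varepsilon$.

Let $F_b=b\mathbb Z+[0,b/2]$ and $\mathcal M_b=(F_b\cap[0,1])^k\times\{0\}^{D-k}$. Fix $b$ so small that $\mathcal M_b$ contains no flat disc of radius $c$. The preceding argument gives $\int\operatorname{dist}(\cdot,\mathcal M_b)\,d\hat Q\ge2c'$, where $c'$ does not depend on $\varepsilon$. The same integral under $Q_*$ is at most $\varepsilon\sqrt k$. Take $\varepsilon\le c'/\sqrt k$. ∎

### A.6 Proof of Theorem 8

Take the density (A.4) with $k=2$, so that $q_*\le9$. We choose $b$ and $\varepsilon$ at the end. In case (a), no constant depends on $L$.

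Write $\bar f=(f_1,f_2)$. On the plane containing the support, $p_{f,\sigma}\le p_{(\bar f,0),\sigma}$. Call a finite partition of $(0,1)$ into intervals $I_j$, together with vectors $v_j\in\mathbb R^2$, *admissible* if

$$|\bar f'-v_j|\le|v_j|/4\quad\text{almost everywhere on }I_j .$$

Put $w_j=|I_j|$ and $l_j=w_j|v_j|$. Boundedness of $f$ gives $l_j\le4K$. Let $\Phi(f)$ be the supremum of $\sum_jw_jl_j$ over admissible partitions. We verify the conditions of Lemma 11 with $k=2$ and $\theta=1/(D-1)$.

*Condition (ii).* Let $g(z)=(\Lambda_T(z),z,0,\dots,0)$ with $T=t_1\cdots t_L$. Every point of the square is within $1/T$ of the closure of its image, and $g$ is $\sqrt2\,T$-Lipschitz. Hence $Q_g(\mathcal B_{3/T}(y))\ge T^{-2}$ for all $y\in\mathcal M_*$. It suffices to realize $g$ in $\mathcal F$ with $T\asymp1/\tau$. One neuron in each layer carries $z$.

In case (a), small $\tau$ and $\sum_i1/p_i\le1$ imply that all $p_i\ge2$. Use (A.2) with $t_i=p_i-1$. Since $1-x\ge4^{-x}$ on $[0,\frac12]$, we have $\Pi/4\le T\le\Pi$.

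In case (b), take $t_i=1\vee\lfloor(\varepsilon_0m_i)^{1/2}\rfloor$ for a small constant $\varepsilon_0$. Replace each neuron in (A.2) by $2t_i$ copies, so that all weights are at most one. Layer $i$ uses $2t_i^2+1\le p_i$ neurons. The number of nonzero parameters is at most $C(1+\varepsilon_0s)$, which is at most $s$ when $\tau$ is small. Finally, $T\asymp\Pi^{1/2}$.

*Condition (i) in case (a).* The network has at most $\prod_i(p_i+1)\le e\Pi$ linear pieces, and these form an admissible partition. Lemma 3 applied to $(\bar f,0)$, for which $\lambda_j=l_j/\sqrt{12}$, gives (i).

*Condition (i) in case (b).* For a continuous piecewise linear scalar function $u$, let $\mathrm V(u)$ be the total variation on $\mathbb R$ of the step function $u'1_{(0,1)}$. This is a seminorm that vanishes on constants and equals $2$ for the identity.

It satisfies $\mathrm V(\rho\circ u)\le\mathrm V(u)$. To see this, replace $u'$ by zero on the components of $\{u<0\}$, one at a time. On an interior component $u'$ takes both signs, and any other component adjoins a half-line on which the step function is zero. In both cases the variation does not increase.

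All weights are at most one, so $\mathrm V(f_i)$ is at most twice the number of paths with nonzero weights from the input to output $i$. Such a path is determined by one neuron in each one-layer block of Section A.1 and one edge in each two-layer block. Thus $\mathrm V(f_i)\le2\Pi$.

Construct an admissible partition from left to right. Let $v_j$ be the right derivative of $\bar f$ at the left endpoint of $I_j$, and end $I_j$ when the right derivative first differs from $v_j$ by more than $|v_j|/4$. Then $|v_j|\le4|v_{j+1}-v_j|$, where $v_{j+1}=0$ for the last interval. Hence $\sum_j|v_j|\le16\Pi$. By the Cauchy–Schwarz inequality, the length $\mathcal L$ of the curve $\bar f$ satisfies

$$\mathcal L\le\tfrac54\sum_jw_j|v_j|\le\tfrac54\Big(\sum_j|v_j|\Big)^{1/2}\Big(\sum_jw_jl_j\Big)^{1/2}\le5\tau^{-1}\Phi(f)^{1/2}. \tag{A.5}$$

Next cut $(0,1)$ into $N\le1+\mathcal L/\sigma$ intervals whose images under $\bar f$ have diameter at most $\sigma$. Let $\omega_j$ be their lengths, and let $y_j$ be a point of the $j$th image. On the plane,

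$$p_{f,\sigma}(x)\le C\sigma^{-D}\sum_j\omega_je^{-|x-y_j|^2/(4\sigma^2)} .$$

Since $2-\theta D=1-\theta$, we obtain

$$\int p_{f,\sigma}^\theta\,dQ_*\le C\sigma^{1-\theta}\sum_j\omega_j^\theta\le C(\mathcal L+\sigma)^{1-\theta}.$$

We have $(1-\theta)/\theta=D-2\ge1$, and $\Phi$ and $\sigma$ are bounded. Thus (A.5) gives (i) with $a=1/2$.

*Conclusion.* By Lemma 11, $\Phi(\hat f)\ge c$ with probability at least $1-2e^{-n}$, where $c$ does not depend on $b$ or $\varepsilon$. In some admissible partition, the intervals with $l_j\ge c/4$ then have total length at least $c/(16K)$.

On each such interval, one coordinate $\hat f_i$, $i\le2$, is monotone with speed between $0.45|v_j|$ and $1.25|v_j|$. It travels a distance of at least $c/10$. Fix $b\le c/20$. This coordinate then crosses at least two periods of $F_b$, so the average of $\operatorname{dist}(\hat f_i,F_b)$ over the interval is at least an absolute constant times $b$.

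It follows that $\int\operatorname{dist}(\cdot,\mathcal M_b)\,d\hat Q\ge2c'$, with $c'$ independent of $\varepsilon$. Choose $\varepsilon$ as in Section A.5. ∎

### A.7 Proof of Theorem 9

Write $t=\sigma_{\min}$ and $\kappa_n=(2\pi t^2)^{(D-d_*)/2}$. Let $\mu$ be $d_*$-dimensional Hausdorff measure on $\mathcal M_*$, and let $q_*=dQ_*/d\mu$. The statistic

$$S_n(p)=\frac1n\sum_i\log\frac{\kappa_np(X_i)}{q_*(Y_i)}$$

differs from the average log-likelihood of $p$ by a term that does not depend on $p$.

*Step 1: a sieve MLE has $S_n\ge-o_P(1)$.* Choose $g\in\mathcal F$ with $\delta=\sup|g-f_*|=o(t)$. Choose $\beta_n\to0$ so slowly that $\delta^2+\sigma_*^2=o(\beta_nt^2)$, and put $t'=t/\sqrt{1+\beta_n}$. The inequality $|u+v|^2\le(1+\beta_n)|u|^2+(1+\beta_n^{-1})|v|^2$ gives

$$\log p_{g,t}(X_i)\ge\log p_{f_*,t'}(Y_i)-\tfrac D2\log(1+\beta_n)-(1+\beta_n^{-1})\frac{(\delta+|\epsilon_i|)^2}{2t^2}.$$

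The last two terms tend to zero in mean. By Lebesgue differentiation on the manifold, $\kappa_np_{f_*,t'}/q_*\to1$ almost surely under $Q_*$. This ratio is also bounded below by a positive constant, because $q_*$ is bounded and balls have the assumed mass. Dominated convergence and Markov's inequality give $S_n(p_{g,t})\ge-o_P(1)$. Since $\eta_n\to0$, the claim follows.

*Step 2: an affinity bound.* We show that, for each $\varepsilon>0$, there is $\zeta>0$ such that for all large $n$,

$$W_1(Q_f,Q_*)\ge\varepsilon,\quad \sigma\in[t,2]\quad\Longrightarrow\quad\int\sqrt{\kappa_np_{f,\sigma}q_*}\,d\mu\le1-2\zeta . \tag{A.6}$$

Define

$$I(\sigma)=\sup_{y\in\mathbb R^D}(2\pi\sigma^2)^{-d_*/2}\int e^{-|x-y|^2/(2\sigma^2)}\,d\mu(x).$$

As $\sigma\to0$, the part of $\mathcal M_*$ in any ball of radius $\sqrt\sigma$ lies in a graph of slope $o(1)$, uniformly in the ball. The part outside $\mathcal B_{\sqrt\sigma}(y)$ contributes $o(1)$. Hence $\limsup_{\sigma\to0}I(\sigma)\le1$, and $I$ is bounded on $(0,2]$.

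Suppose that (A.6) fails. Then there is a sequence of pairs $(f,\sigma)$ with $W_1(Q_f,Q_*)\ge\varepsilon$ whose affinities have limit inferior at least one. By the Cauchy–Schwarz inequality and Fubini's theorem,

$$1-o(1)\le\int\kappa_np_{f,\sigma}\,d\mu\le(t/\sigma)^{D-d_*}I(\sigma).$$

It follows that $\sigma\to0$ and that the middle term tends to one. Thus $\int(\sqrt{\kappa_np_{f,\sigma}}-\sqrt{q_*})^2d\mu\to0$.

Consider the measure $\kappa_n\phi_\sigma(x-y)\,d\mu(x)\,dQ_f(y)$. Its first marginal converges to $Q_*$ in total variation. Its second marginal is at most $(1+o(1))Q_f$ and has mass tending to one, so it is within $o(1)$ of $Q_f$ in total variation. The set $\{|x-y|>\sqrt\sigma\}$ has mass $o(1)$. All supports are bounded, so $W_1(Q_f,Q_*)\to0$. This contradiction proves (A.6).

*Step 3: a union bound.* Apply Lemma 10 to the pairs with $W_1(Q_f,Q_*)\ge\varepsilon$. For a density $p$ in the net, Jensen's inequality in the noise variable and (A.6) give, for large $n$,

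$$\mathbb E\sqrt{\frac{\kappa_n(p(X)+1)}{q_*(Y)}}\le1-2\zeta+\sqrt{\kappa_n\mu(\mathcal M_*)}\le1-\zeta .$$

Markov's inequality yields $\mathbb P(S_n(p+1)\ge-\zeta)\le e^{-n\zeta/2}$. The net has $e^{o(n)}$ elements. Hence, with probability tending to one, all pairs with $W_1(Q_f,Q_*)\ge\varepsilon$ have $S_n<-\zeta$. Together with Step 1, this completes the proof. ∎
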